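\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks

\begin{document}
\title{Buffer-Aware Scheduling of Bernoulli Traffic with an Unknown Rate:
The Price of Thresholds and a 5/4-Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buffer-aware scheduling trades delay for power, and its optimal strategies are threshold-based when the arrival rate is known. In this paper, one strategy must serve every arrival rate in a given interval. We consider a static link with Bernoulli arrivals of $A$-bit packets and a smooth, strongly convex power function. The long-run average delay is minimized subject to a small excess power $\epsilon$ at every rate. For $A\gg\epsilon^{-1/2}$, it is proved that the best threshold-based strategy has delay $(\Lambda/4+o(1))/\epsilon$, where $\Lambda$ is an explicit function of the rate. Strategies with unlimited memory improve $1/4$ to $2/9$ and no further, as long as an extra arrival never shortens the expected queue. Both classes are far from optimal. When $A\sqrt\epsilon$ exceeds a constant, a condition that is necessary up to the value of the constant, the optimal worst-case delay with $N$ memory states is $\Theta(\epsilon^{-1/2}+\epsilon^{-5/4}/(AN))$. It is attained by a deterministic algorithm that stores an estimate of the rate in the backlog modulo $A$. In particular, a scheduler that sees only its buffer reaches the square-root law exactly when $A=\Omega(\epsilon^{-3/4})$.
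\end{abstract}

\section{Introduction}
Delay-sensitive services run on terminals with little energy to spare. A transmitter can save power by buffering bursts of data and sending them at a steadier rate, at the cost of queueing delay. The best way to do so depends on the traffic load, which is seldom known when the scheduler is designed. It is therefore important to know which delay-power pairs a single scheduler can achieve over a range of loads.

For known statistics, the tradeoff is well studied. Berry and Gallager showed in \cite{berry} that an excess power $\epsilon$ requires a delay of order $\epsilon^{-1/2}$, which is called the square-root law. Further asymptotic bounds for fading links were given in \cite{vineeth}. Qu and Varma attained the order $\epsilon^{-1/2}$ in a birth-death queue by a control that grows stronger near the boundaries \cite{qu}. For unknown statistics, the drift-plus-penalty rule \cite{neely06} remembers only the queue lengths and has delay $O(1/\epsilon)$. Virtual queues reduce this to $O(\epsilon^{-1/2}\log(1/\epsilon))$ \cite{neely07}, and explicit learning was added in \cite{huang}. These are upper bounds, which do not say what a scheduler must have in order to beat $1/\epsilon$. Converses are known for related questions. In \cite{neely20}, convergence time was bounded from below by viewing scheduling decisions as estimates. Load balancing with limited memory was treated in \cite{gamarnik}. Estimating a Bernoulli parameter with mean square error $\epsilon$ takes $\Theta(1/\epsilon)$ states, by Leighton and Rivest for randomized machines \cite{leighton} and by Berg, Ordentlich and Shayevitz for deterministic ones \cite{berg}.

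Our starting point is the work of Chen and Chen \cite{chen15}, continued in \cite{chen17}. In their model, packets of $A$ bits arrive as a Bernoulli process, and the number of transmitted bits is drawn from a distribution that depends on the buffer state. For a known arrival rate, the optimal strategy is threshold-based. We keep this model, with a smooth and strongly convex power function, and require a small excess power $\epsilon$ on an interval of arrival rates. Thresholds then force a delay of order $1/\epsilon$. So does every strategy whose expected backlog is nondecreasing in the past arrivals, whatever its memory. We find both leading constants when $A^2\epsilon\to\infty$. Our main result is that, once $A^2\epsilon$ exceeds a constant, the optimal worst-case delay with $N$ memory states is
\begin{align}
\Theta\Big(\epsilon^{-1/2}+\frac{\epsilon^{-5/4}}{AN}\Big).\label{law}
\end{align}
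The case $N=1$ is the strategy class of \cite{chen15}, within which thresholds thus lose a factor of order at least $\epsilon^{-1/4}$. The exponent $5/4$ comes from rational approximation of the arrival rate. It means that buffer and memory together need $\Omega(\epsilon^{-5/4})$ states, which is polynomially more than estimation needs. We are not aware of an earlier form of these three laws.

The paper proceeds as follows. Section II defines the model and the strategy classes. Section III expresses delay and power in steady state. Threshold-based and monotone strategies are analysed in Section IV. In Section V we prove (\ref{law}) and give the algorithm. Section VI evaluates the results on an example, and Section VII concludes.

\section{System Model}
In timeslot $n\ge1$, a packet of $A$ bits arrives if $a[n]=1$. The $a[n]$ are i.i.d.\ Bernoulli variables with parameter $\alpha$. The designer knows only that $\alpha\in I=[\alpha_0,\alpha_1]$, where $0<\alpha_0<\alpha_1<1$. Denote $q[n]$ as the backlog in bits and $s[n]$ as the number of transmitted bits. Then $q[1]=0$ and
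\begin{align}
t[n]=q[n]+Aa[n],\qquad q[n+1]=t[n]-s[n].
\end{align}
Here $s[n]$ is an integer between $0$ and $\min\{t[n],M\}$, and $A\le M\le\bar rA$ for a fixed $\bar r\ge1$. No data are dropped. Our lower bounds allow an infinite buffer, while all our constructions use a finite one.

Transmitting $m$ bits costs power $P_m=p(m/A)$. The function $p$ is fixed and twice continuously differentiable on $[0,\bar r]$, with $\kappa=\min p''>0$. By Little's Law, the average power and delay are
\begin{align}
P(\alpha)&=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\E P_{s[n]},\\
D(\alpha)&=\limsup_{T\to\infty}\frac1{\alpha AT}\sum_{n=1}^T\E q[n].
\end{align}

A strategy is a causal, possibly randomized rule for choosing $s[n]$. It may depend on all parameters except $\alpha$. It is \emph{$\epsilon$-efficient} if
\begin{align}
D(\alpha)<\infty,\quad P(\alpha)\le p(\alpha)+\epsilon\qquad\forall\alpha\in I.
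\end{align}
We study three classes of strategies.
\begin{enumerate}
\item An \emph{$N$-state} strategy has a memory $z[n]\in\{0,\dots,N-1\}$ with $z[1]=0$. It draws $(s[n],z[n+1])$ from a distribution that depends only on $(t[n],z[n])$.
\item A \emph{threshold-based} strategy is a $1$-state strategy whose mean transmission is nondecreasing in $t[n]$. This includes the threshold strategies of \cite{chen15} and the drift-plus-penalty rule.
\item A \emph{monotone} strategy is any strategy for which $\E\{q[n+1]\mid a[1],\dots,a[n]\}$ is nondecreasing in each $a[i]$, for all $n$. It may use a clock and the whole history.
\end{enumerate}
The optimal deterministic strategies in \cite[Theorem 2]{chen17} send at most one more bit for each additional buffered bit, so they are both threshold-based and monotone.

Throughout, $c$ and $C$ are positive constants that may change from line to line. Unless stated otherwise, they depend only on $p$, $\bar r$ and $I$.

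\section{Markov Reward Process}
We measure data in packets and denote $x=q/A$, $y=t/A$ and $r=s/A$. Denote $\xi=a-\alpha$, $e=r-\alpha$ and $\sigma^2=\sigma^2(\alpha)=\alpha(1-\alpha)$. Then
\begin{align}
x[n+1]&=x[n]+\xi[n]-e[n],\label{xdyn}\\
y[n+1]&=y[n]+\xi[n+1]-e[n].\label{ydyn}
\end{align}
Define $B_\alpha(r)=p(r)-p(\alpha)-p'(\alpha)(r-\alpha)$, so that $\kappa e^2/2\le B_\alpha(r)\le Ce^2$. If $D(\alpha)<\infty$, then $\E x[n]/n\to0$, because $x$ has bounded increments. The time average of $\E e[n]$ therefore vanishes, and
\begin{align}
P(\alpha)-p(\alpha)=\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\E B_\alpha(r[n]).\label{excess}
\end{align}
Some $\alpha\in I$ is at distance at least $c/A$ from all multiples of $1/A$. Hence \emph{no $\epsilon$-efficient strategy exists unless $A\ge c\epsilon^{-1/2}$}.

Under an $N$-state strategy, $(q[n],z[n])$ is a Markov chain with bounded jumps. If the strategy is $\epsilon$-efficient, the time averages of its distributions are tight, and each limit point is stationary. For each $\alpha\in I$ we fix one and call it the steady state. With $\delta=\sqrt{2\epsilon/\kappa}$, it satisfies
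\begin{align}
\E x\le\alpha D(\alpha),\quad \E e=0,\quad \E B_\alpha(r)\le\epsilon,\quad \E e^2\le\delta^2.\label{steady}
\end{align}
The following drift estimate is a local form of the square-root law of \cite{berry}.

\begin{lemma}\label{lem_local}
In the steady state of an $\epsilon$-efficient $N$-state strategy, every interval $U$ of length $|U|$ satisfies $\Pr\{x\in U\}\le(|U|+2)\delta/\sigma^2$.
\end{lemma}

\begin{IEEEproof}
Take a convex $F$ with $F''=1$ within distance $1$ of $U$, $F''=0$ elsewhere, and $|F'|\le(|U|+2)/2$. Since $\xi$ is centred and independent of $x$, and $x+\xi-e$ has the distribution of $x$,
\begin{align*}
\frac{\sigma^2}2\Pr\{x\in U\}\le\E F(x+\xi)-\E F(x)\le\frac{|U|+2}2\E|e|.
\end{align*}
Finally, $\E|e|\le\delta$ by (\ref{steady}).
\end{IEEEproof}

\section{Properties of Threshold-Based and Monotone Strategies}
In this section $\epsilon\to0$, the packet size $A$ may depend on $\epsilon$, and the $o(1)$ terms in the theorems are uniform in $\alpha\in I$. Denote
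\begin{align}
\Lambda(\alpha)=\frac1\alpha\int_{\alpha_0}^{\alpha}v(1-v)p''(v)\,dv.
\end{align}
Both constructions below use a continuous function $w>0$ on $[0,1]$ with
\begin{align}
w=\theta\sigma^2p''+\gamma\ \text{ on }I,\qquad\int_0^{\alpha_0}w\le\gamma.\label{profile}
\end{align}
We analyse them for fixed $\gamma>0$, with constants that may depend on $w$. Letting $\gamma\to0$ slowly enough then gives the stated bounds.

\begin{theorem}\label{thm_threshold}
1) Every $\epsilon$-efficient threshold-based strategy satisfies $\epsilon D(\alpha)\ge\frac14\Lambda(\alpha)-o(1)$.

2) If $A^2\epsilon\to\infty$, there is an $\epsilon$-efficient threshold-based strategy with $\epsilon D(\alpha)\le\frac14\Lambda(\alpha)+o(1)$.
\end{theorem}

\begin{IEEEproof}
1) Denote $f(y)$ as the mean of $r$ given $y$, extended to a nondecreasing function on $\mathbb R$ that vanishes for $y\le0$. For $v\in I$, denote $g(v)=\inf\{y:f(y)\ge v\}$. This is finite because $\E f(y)=v$ at arrival rate $v$.

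Fix $K>2$. Let $v_\epsilon\to v$ with $[v_\epsilon,v_\epsilon+K\sqrt\epsilon]\subseteq I$, and evaluate $\sigma^2$ and $p''$ at $v$. We claim that
\begin{align}
Z&:=\liminf\sqrt\epsilon\,\big[g(v_\epsilon+K\sqrt\epsilon)-g(v_\epsilon)\big]\nonumber\\
&\ \ge(K-2)\sigma^2p''/4-\sigma^2.\label{claim}
\end{align}
Assume $Z<\infty$ and pass to a subsequence attaining it. By Helly's theorem, we may also assume that the functions
\begin{align*}
b_\epsilon(\zeta)=\big[f(g(v_\epsilon)+\zeta/\sqrt\epsilon)-v_\epsilon\big]/\sqrt\epsilon
\end{align*}
converge pointwise to a nondecreasing $b:\mathbb R\to[-\infty,\infty]$. We have $b\le0$ on $(-\infty,0)$ and $b\ge K$ on $(Z,\infty)$.

Fix $u\in(0,K)$ and consider the steady state at $\alpha=v_\epsilon+u\sqrt\epsilon$. Denote $\zeta_\epsilon=\sqrt\epsilon(y-g(v_\epsilon))$ and $\beta_\epsilon=b_\epsilon(\zeta_\epsilon)-u=\E\{e\mid y\}/\sqrt\epsilon$. Let $\varphi$ be bounded with two bounded derivatives. Expanding a primitive of $\varphi$ along (\ref{ydyn}) and using stationarity, we obtain
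\begin{align}
\E\beta_\epsilon\varphi(\zeta_\epsilon)=\tfrac12\sigma^2\,\E\varphi'(\zeta_\epsilon)+o(1).\label{stein}
\end{align}
If $\varphi$ rises smoothly from $0$ to $1$ on $[Z+1,Z+1+R]$, this gives
\begin{align*}
(K-u)\limsup\Pr\{\zeta_\epsilon>Z+1+R\}\le C/R.
\end{align*}
The left tail is bounded in the same way, and $\E\beta_\epsilon^2\le2/\kappa$. Hence $(\zeta_\epsilon,\beta_\epsilon)$ converges in distribution along a further subsequence. The limit $(\zeta,\beta)$ satisfies (\ref{stein}) without the error term. Jensen's inequality gives $\E B_\alpha(f(y))\le\epsilon$, so $\E\beta^2\le2/p''$ by Fatou's lemma.

By (\ref{stein}), the distributional derivative of the law of $\zeta$ is a finite measure, so $\zeta$ has a density $\pi_u$. Thus $\zeta$ is almost surely a continuity point of $b$, and monotonicity of $b_\epsilon$ yields $\beta=b(\zeta)-u$. It follows that $\pi_u$ is carried by the interval on which $b$ is finite, and that $\frac12\sigma^2\pi_u'=(u-b)\pi_u$ inside it. Therefore
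\begin{align*}
\pi_u(\zeta)\propto\exp(2u\zeta/\sigma^2)\,\pi_*(\zeta),
\end{align*}
where $\pi_*$ does not depend on $u$. These densities have exponential tails, and their mean $\mu(u)$ satisfies $\mu'(u)=2\Var(\zeta)/\sigma^2$.

By approximation, the limit of (\ref{stein}) holds for all Lipschitz $\varphi$. Taking $\varphi=\zeta-\mu(u)$ and applying the Cauchy--Schwarz inequality gives $\Var(\zeta)\ge\sigma^4p''/8$. Hence $\mu'(u)\ge\sigma^2p''/4$. Taking $\varphi=(\zeta-Z)^+$ gives $\mu(K-1)\le Z+\sigma^2/2$, and taking $\varphi=\min\{\zeta,0\}$ gives $\mu(1)\ge-\sigma^2/2$. Integrating $\mu'$ over $[1,K-1]$ proves (\ref{claim}).

By compactness, (\ref{claim}) holds uniformly over $I$. We sum it over consecutive intervals of length $K\sqrt\epsilon$ and then let $K\to\infty$. This gives $\liminf\epsilon g(v)\ge v\Lambda(v)/4$. At an arrival rate $\alpha>v$, (\ref{steady}) implies $\Pr\{y<g(v)\}\le\delta^2/(\alpha-v)^2$, so
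\begin{align*}
\alpha D(\alpha)+1\ge\E y\ge\big(1-\delta^2/(\alpha-v)^2\big)g(v).
\end{align*}
Choosing $v$ slightly below $\alpha$ from an arbitrarily fine finite grid proves the first conclusion, since $\Lambda$ is continuous and $\Lambda(\alpha_0)=0$.

2) Take $\theta=1/4$ in (\ref{profile}) and denote $\Psi(v)=\int_0^vw$. Transmit $\lfloor Af(y)\rfloor$ bits, where $f(y)=\Psi^{-1}(\min\{\epsilon y,\Psi(1)\})$. For small $\epsilon$ we have $f(y)\le y$, so the strategy is feasible. It keeps $y\le\Psi(1)/\epsilon+1$, so the chain is finite.

Consider any stationary distribution, and denote $Y=y-\Psi(\alpha)/\epsilon$. Then $Ye\ge c\epsilon Y^2-|Y|/A$ and $|e|\le C\epsilon|Y|+1/A$. Stationarity of $Y^4$ and $Y^2$ under (\ref{ydyn}) gives
\begin{align*}
\E Y^3e\le C\,\E Y^2+C,\qquad2\,\E Ye=\sigma^2+\E e^2.
\end{align*}
Since $1/A=o(\sqrt\epsilon)$, the first relation implies $\E Y^4=O(\epsilon^{-2})$. Hence $\E e^4=O(\epsilon^2)$, and $e=\epsilon Y/w(\alpha)+o(\sqrt\epsilon)$ in mean square. The second relation now gives $\E e^2=\epsilon\sigma^2/(2w(\alpha))+o(\epsilon)$. Therefore
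\begin{align*}
\E B_\alpha(r)=\epsilon\,\frac{\sigma^2p''(\alpha)}{4w(\alpha)}+o(\epsilon)\le\epsilon
\end{align*}
for small $\epsilon$. Moreover, $\epsilon\E y=\Psi(\alpha)+o(1)\le\alpha\Lambda(\alpha)/4+2\gamma+o(1)$.
\end{IEEEproof}

One might expect a strategy with memory to avoid this linear law by learning $\alpha$. The next theorem shows that it cannot do so while remaining monotone.

\begin{theorem}\label{thm_monotone}
1) Every $\epsilon$-efficient monotone strategy satisfies $\epsilon D(\alpha)\ge\frac29\Lambda(\alpha)-o(1)$.

2) If $A^2\epsilon\to\infty$, there is an $\epsilon$-efficient monotone strategy with $\epsilon D(\alpha)\le\frac29\Lambda(\alpha)+o(1)$.
\end{theorem}

\begin{IEEEproof}
1) The function $X_T(\alpha)=\frac1T\sum_{n=1}^T\E x[n+1]$ is a polynomial in $\alpha$. Differentiating the product measure (Russo's formula) gives
\begin{align}
\sigma^2X_T'(\alpha)=\frac1T\sum_{1\le i\le n\le T}\E\,\xi[i]x[n+1].\label{russo}
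\end{align}
By monotonicity, every term is nonnegative. By (\ref{xdyn}) and causality, the term $(i,n)$ equals $\sigma^2-\sum_{m=i}^n\E\,\xi[i]e[m]$. For an integer $W$, we keep only the terms with $n-i<W$. This yields
\begin{align}
\sigma^2X_T'(\alpha)\ge\sigma^2W-\frac1T\sum_{n=W}^T\E\,Y_ne[n]-O(1/T),\label{window}
\end{align}
where $Y_n=\sum_{k=0}^{W-1}(W-k)\xi[n-k]$ and the implied constant depends on $W$.

Choose $W=\lceil2\sigma^2p''(\alpha)/(3\epsilon)\rceil$ and $\lambda=2p''(\alpha)/W^2$. Denote $B^*(v)=\max_r\{v(r-\alpha)-B_\alpha(r)\}$, so that
\begin{align*}
\lambda Y_ne[n]\le B_\alpha(r[n])+B^*(\lambda Y_n).
\end{align*}
We have $B^*(v)\le v^2/(2\kappa)$ for all $v$, and $B^*(v)\sim v^2/(2p''(\alpha))$ as $v\to0$, uniformly in $\alpha$. Also $\E Y_n^2\sim\sigma^2W^3/3$, while $\E(\lambda Y_n)^2=\Theta(\epsilon)$ and $\E(\lambda Y_n)^4=O(\epsilon^2)$. Hence
\begin{align*}
\E B^*(\lambda Y_n)\le(1+o(1))\frac{\lambda^2\sigma^2W^3}{6p''(\alpha)}.
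\end{align*}
Together with (\ref{excess}) and (\ref{window}), this gives
\begin{align*}
\liminf_{T\to\infty}X_T'(\alpha)&\ge W-\frac{\epsilon}{\lambda\sigma^2}-(1+o(1))\frac{\lambda W^3}{6p''(\alpha)}\\
&=(1-o(1))\frac W3=(1-o(1))\frac{2\sigma^2p''(\alpha)}{9\epsilon}.
\end{align*}
Since $X_T'\ge0$ and $X_T(\alpha_0)\ge0$, integration from $\alpha_0$ to $\alpha$ and Fatou's lemma prove the first conclusion.

2) Take $\theta=2/3$ in (\ref{profile}). For $\tau\ge0$ and integers $k\ge0$, define
\begin{align*}
H(\tau,v)=\frac{2(w(v)-\tau)^+}{w(v)^2},\quad h_k(v)=\int_{\epsilon k}^{\epsilon(k+1)}\!\!H(\tau,v)\,d\tau.
\end{align*}
Then $\sum_kh_k(v)=1$ and $\sum_kkh_k(v)\le w(v)/(3\epsilon)$. Denote $V=\lceil\epsilon^{-1/2}\rceil$ and $\hat a[n]=\frac1V\sum_{k=0}^{V-1}a[n-k]$, with $a[n]=0$ for $n\le0$. We first use the real-valued rate
\begin{align*}
\tilde r[n]=\sum_{k\ge0}\int_0^{\hat a[n-k]}h_k(v)\,dv\in[0,1].
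\end{align*}
The backlog that it leaves after slot $n$ is
\begin{align*}
\sum_{k=0}^{V-1}\frac{V-1-k}{V}a[n-k]+\sum_{k\ge0}\int_0^{\hat a[n-k]}\sum_{l>k}h_l(v)\,dv.
\end{align*}
This is bounded, nonnegative and nondecreasing in every arrival. For large $n$, its mean is at most
\begin{align*}
V+\frac1{3\epsilon}\E\int_0^{\hat a[n]}w\le\frac1\epsilon\Big(\frac29\alpha\Lambda(\alpha)+\gamma+o(1)\Big).
\end{align*}

For large $n$ we also have $\E\tilde r[n]=\alpha$. Denote $\Delta_i$ as the change in $\tilde r[n]$ when $a[n-i]$ is changed from $0$ to $1$. Then $0\le\Delta_i\le C\epsilon$, and $\Delta_i=0$ for $i>C/\epsilon$. For $i\ge V$, $\Delta_i$ is an average of values $h_k(v)$ with $i-V<k\le i$ and $|v-\hat a[n-k]|\le1/V$. Since $H$ is uniformly continuous, $\Delta_i=\epsilon H(\epsilon i,\alpha)+o(\epsilon)$ in mean square, uniformly in these $i$. The Efron--Stein inequality \cite{blm} gives
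\begin{align*}
\Var\tilde r[n]\le\sigma^2\sum_i\E\Delta_i^2=\frac{4\sigma^2\epsilon}{3w(\alpha)}+o(\epsilon).
\end{align*}
The bounded differences inequality \cite{blm} gives $\E(\tilde r[n]-\alpha)^4=O(\epsilon^2)$. Thus $\E B_\alpha(\tilde r[n])\le2\epsilon\sigma^2p''(\alpha)/(3w(\alpha))+o(\epsilon)$, in which the coefficient of $\epsilon$ is less than $1$ on $I$.

Finally, draw $U$ uniformly from $[0,1)$ once, and transmit a total of $\lfloor U+A\sum_{i\le n}\tilde r[i]\rfloor$ bits by slot $n$. This is feasible and leaves the mean backlog given the arrivals unchanged. It changes each rate by at most $1/A=o(\sqrt\epsilon)$, and hence the excess power by $o(\epsilon)$.
\end{IEEEproof}

\section{Optimal Tradeoff of Finite-State Strategies}
We now drop both kinds of monotonicity. Denote $D_N^*$ as the infimum of $\sup_{\alpha\in I}D(\alpha)$ over all $\epsilon$-efficient $N$-state strategies.

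\begin{theorem}\label{thm_main}
There are constants $c,C,C_0,\epsilon_0>0$, depending only on $p$, $\bar r$ and $I$, with the following property. For all $\epsilon\le\epsilon_0$, $A\ge C_0\epsilon^{-1/2}$ and $N\ge1$,
\begin{align*}
c\,\Gamma\le D_N^*\le C\,\Gamma,\qquad\Gamma=\epsilon^{-1/2}+\frac{\epsilon^{-5/4}}{AN}.
\end{align*}
The upper bound is attained by a deterministic strategy whose backlog never exceeds $CA\Gamma$ bits.
\end{theorem}

The proof occupies the four subsections below. Its idea is that arrivals do not change the backlog modulo $A$. At a rate $m/d$, this residue cycles through only $d$ values. For example, with $A=30$, the rates $1/3$, $1/2$ and $2/5$ preserve the disjoint sets $\{0,10,20\}$, $\{1,16\}$ and $\{3,9,15,21,27\}$. The residue can therefore tell the scheduler which rate it is using. About $\epsilon^{-1/2}$ rates are needed. Each needs about $\epsilon^{-1/2}$ packets of room and typically has a denominator of about $\epsilon^{-1/4}$. The product is $\epsilon^{-5/4}$.

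\subsection{The Lower Bound}
Denote $\|v\|$ as the distance from $v$ to the nearest integer. We first show that the backlog must take many values, whether or not the strategy uses cycles.

\begin{lemma}\label{lem_spread}
Let $d\ge2$ be an integer, and let $\alpha\in I$ satisfy $\|v\alpha\|>32d\delta$ for $v=1,\dots,d-1$. In the steady state of an $\epsilon$-efficient $N$-state strategy, every finite set $\mathcal X$ satisfies
\begin{align*}
\Pr\{x\in\mathcal X\}\le1/8+C|\mathcal X|\delta/d.
\end{align*}
\end{lemma}

\begin{IEEEproof}
Start the chain in steady state at time $0$, and denote $S_n=\sum_{i=0}^{n-1}a[i]$. The event $G=\{\sum_{i=0}^{2d-1}|e[i]|\le16d\delta\}$ has probability at least $7/8$. Fix a point $x^*$. If $G$ occurs, $x[n]=x^*$ and $S_n=k$ for some $n<2d$, then (\ref{xdyn}) places $x[0]$ in
\begin{align*}
U_{n,k}=x^*+n\alpha-k+[-16d\delta,16d\delta].
\end{align*}
By the assumption on $\alpha$, the intervals $U_{n,k}$ with $d\le n<2d$ and $k\in\mathbb Z$ are disjoint and shorter than $1$. For these $n$, the standard bound on binomial probabilities reads
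\begin{align*}
\Pr\{S_n=k\}\le Cd^{-1/2}\exp(-c(k-n\alpha)^2/d).
\end{align*}
Since $S_n$ is independent of $x[0]$,
\begin{align*}
&\sum_{n=d}^{2d-1}\Pr\{x[n]=x^*,G\}\\
&\quad\le\sum_{n=d}^{2d-1}\sum_k\Pr\{S_n=k\}\Pr\{x[0]\in U_{n,k}\}\\
&\quad\le Cd^{-1/2}\,\E\exp(-c(x[0]-x^*)^2/d)\le C\delta.
\end{align*}
The last step applies Lemma \ref{lem_local} to a partition of $\mathbb R$ into intervals of length $\sqrt d$. Sum over $x^*\in\mathcal X$, divide by $d$, and use stationarity.
\end{IEEEproof}

Consider an $\epsilon$-efficient $N$-state strategy with $D=\sup_\alpha D(\alpha)<\infty$. Since $\Pr\{x\le2D\}\ge1/2$, Lemma \ref{lem_local} gives $D\ge c\epsilon^{-1/2}\ge1$ for small $\epsilon$.

Next take $d=\lfloor(|I|/(128\delta))^{1/2}\rfloor$. Each $v$ in Lemma \ref{lem_spread} excludes a set of $\alpha$ of measure at most $64d\delta$. So the lemma applies on a set of measure at least $|I|/2$. This set contains at least $c/\delta$ rates that are pairwise more than $16\delta/\alpha_0$ apart.

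Denote $\phi(q,z)$ as the mean of $r$ when $t=q+A$ and the memory is $z$. This function does not depend on $\alpha$, and $\alpha\E|\phi-\alpha|\le\E|e|\le\delta$. By Markov's inequality, the set
\begin{align*}
\mathcal W_\alpha=\{(q,z):q\le8AD,\ |\phi(q,z)-\alpha|\le8\delta/\alpha_0\}
\end{align*}
has steady-state probability at least $3/4$. For each selected rate, Lemma \ref{lem_spread} therefore gives $|\mathcal W_\alpha|\ge cd/\delta$. The sets of different selected rates are disjoint, so
\begin{align*}
N(8AD+1)\ge cd/\delta^2\ge c\epsilon^{-5/4}.
\end{align*}
The two bounds on $D$ prove $D_N^*\ge c\Gamma$.

\subsection{Short Cycles and Their Packing}
The construction needs two lemmas. The first is a classical estimate on small denominators (cf.\ \cite{kruyswijk}).

\begin{lemma}\label{lem_denominator}
Denote $d(v,\lambda)$ as the least denominator of a fraction in $[v,v+\lambda]$. For $0<\lambda\le1$, we have $\int_0^1d(v,\lambda)\,dv\le C\lambda^{-1/2}$.
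\end{lemma}

\begin{IEEEproof}
Fix $n\ge1$. By Dirichlet's theorem, $\|k(v+\lambda/2)\|<1/n$ for some $1\le k\le n$. If $d(v,\lambda)>n$, the corresponding fraction lies outside the interval, so $k<2/(n\lambda)$. Each such $k$ accounts for a set of $v$ of measure at most $2/n$. Thus the integral is at most $1+\sum_{n\ge1}\min\{1,4/(n^2\lambda)\}$.
\end{IEEEproof}

The second lemma makes many cycles disjoint while distorting each of them only slightly. It uses linear probing \cite{knuth} and an exponential potential.

\begin{lemma}\label{lem_packing}
Let $A',d_1,\dots,d_J$ be positive integers with $\sum_ld_l\le A'/20$. There are integers $\theta_l$ and $\Delta_{l,i}\ge0$ such that the sites
\begin{align*}
\theta_l+\lfloor iA'/d_l\rfloor+\Delta_{l,i},\qquad1\le l\le J,\ 0\le i<d_l,
\end{align*}
are distinct modulo $A'$, and $\sum_i\Delta_{l,i}^2\le Cd_l$ for every $l$.
\end{lemma}

\begin{IEEEproof}
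Call $\theta_l+\lfloor iA'/d_l\rfloor$ the ideal site of point $(l,i)$. We insert the cycles in order, and put each point in the first free site at or after its ideal site. An arc $U$ is a nonempty proper set of consecutive sites modulo $A'$. Denote $n_l(U)$ as the number of points of the first $l$ cycles whose ideal sites lie in $U$. Define
\begin{align*}
\gamma_l=\frac14+\frac5{A'}\sum_{k\le l}d_k\le\frac12,\qquad\Phi_l=\frac1{A'}\sum_U2^{n_l(U)-\gamma_l|U|}.
\end{align*}
Then $\Phi_0<6$. Suppose $\Phi_{l-1}<6$, and draw $\theta_l$ uniformly.

Denote $\nu_U=|U|d_l/A'$. The new cycle adds $\lfloor\nu_U\rfloor+\chi_U$ ideal sites to $U$, where $\chi_U\in\{0,1\}$ has mean $\nu_U-\lfloor\nu_U\rfloor$. Hence the term of $U$ in the potential is multiplied by $2^{\lfloor\nu_U\rfloor-5\nu_U}(1+\chi_U)$. By Markov's inequality, with probability at least $2/3$ the total contribution of the $\chi_U$ is at most three times its mean. In that case $\Phi_l\le\Phi_{l-1}$, because
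\begin{align*}
2^{\lfloor\nu\rfloor}\big(1+3(\nu-\lfloor\nu\rfloor)\big)\le\exp(3\nu)\le2^{5\nu}.
\end{align*}

Consider a new point with ideal site $v$ and displacement $\Delta$. After the insertion, let $U$ be the maximal occupied arc containing $v$. Then $|U|>\Delta$. The site before $U$ is free, so $n_l(U)\ge|U|$, and thus $n_{l-1}(U)\ge0.95|U|-1$. It follows that
\begin{align*}
\Delta^2\le\sum_{U\ni v}|U|^2\,2^{1-0.45|U|}\,2^{n_{l-1}(U)-\gamma_{l-1}|U|}.
\end{align*}
Since $\Pr\{v\in U\}=|U|/A'$, we get $\E\Delta^2\le C\Phi_{l-1}$. By Markov's inequality, $\sum_i\Delta_{l,i}^2\le Cd_l$ with probability at least $2/3$. Some $\theta_l$ meets both requirements, which completes the induction.
\end{IEEEproof}

\subsection{The Scheduling Algorithm}
Let $L=2^\ell$ be sufficiently large, and assume $A\ge1300L$. The scheduler keeps an estimate $j/L$ of $\alpha$ and revises it by a sequence of tests, as the estimator of \cite{berg} does. Here the backlog itself is the test statistic. After each test it must be brought back to a centre value at little cost in power.

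\emph{Modes.} Denote $j_0=\lfloor\alpha_0L\rfloor$, $j_1=\lceil\alpha_1L\rceil$ and $\eta=\frac12\min\{\alpha_0,1-\alpha_1\}$. A mode is a pair $(j,k)$ with $j_0\le j\le j_1$ and $|k|\le\ell$. Its nominal rate $\rho_{j,k}$ is a fraction of least denominator in the interval
\begin{align*}
\begin{cases}
[\,j,\ j+1\,]/L,&k=0,\\
[\,j+2^k,\ j+2^{k+1}\,]/L,&k>0,\\
[\,j-2^{|k|+1},\ j-2^{|k|}\,]/L,&k<0.
\end{cases}
\end{align*}
If this interval is not contained in $[\eta,1-\eta]$, we instead set $\rho_{j,k}=1$ for $k>0$ and $\rho_{j,k}=0$ for $k<0$. This never happens for $k=0$ and always happens for $|k|=\ell$. In all cases,
\begin{align}
|\rho_{j,k}-j/L|\le C2^{|k|}/L.\label{nominal}
\end{align}

Denote $d_{j,k}$ as the denominator of $\rho_{j,k}$, and $w_j=\sum_kd_{j,k}$. The interval has length $\lambda=2^{|k|}/L$, so $d_{j,k}\le1/\lambda$. Moreover, $d_{j,k}\le d(v,\lambda/2)$ for all $v$ in the first $1/(2L)$ of the interval. For fixed $k$, these ranges of $v$ are disjoint modulo $1$. Lemma \ref{lem_denominator} thus gives $\sum_jd_{j,k}\le CL\lambda^{-1/2}$. Summing over $k$,
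\begin{align}
w_j\le3L,\qquad\sum_jw_j\le CL^{3/2}.\label{weights}
\end{align}

\emph{Groups and layers.} Denote $A'=\lfloor A/10\rfloor$. Split the indices $j$ greedily into groups of consecutive indices with total weight at most $A'/20$. Since $3L\le A'/40$, each group but the last has weight above $A'/40$. By (\ref{weights}), there are at most $1+CL^{3/2}/A$ groups. Group $g=0,1,\dots$ receives the memory value $g\bmod N$ and the layer $h=\lfloor g/N\rfloor$. Each of its indices receives the centre $c_j=(h+6)L$ and the window $(c_j-5L,c_j+5L)$. Note that $c_{j+1}-c_j\in\{0,L\}$.

\emph{Residues.} Apply Lemma \ref{lem_packing} to the denominators of all modes in each group. For a group in layer $h$, map the site $v$ to the residue
\begin{align*}
\lfloor vA/A'\rfloor+(h\bmod10)\pmod A.
\end{align*}
A mode with rate $m/d$ in lowest terms thereby receives residues $R_i$, indexed modulo $d$, with
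\begin{align}
R_i\equiv\text{const}+iA/d+\omega_i\!\!\pmod A,\quad\sum_i\omega_i^2\le Cd.\label{residues}
\end{align}

We say that $(t,z)$ is at position $i$ of mode $(j,k)$ if $t\equiv R_i\pmod A$, $t/A$ lies in the window of $j$, and $z$ is the memory value of its group. \emph{The pair $(t,z)$ determines $(j,k,i)$.} Indeed, since $A/A'\ge10$, the residue determines the site and $h\bmod10$. Layers that are congruent modulo $10$ have disjoint windows, so $t/A$ then determines $h$. The layer and $z$ determine the group, and within a group the site determines $(j,k,i)$.

\emph{Transmissions.} A \emph{regular} transmission at position $i$ sends $mA/d+\omega_i-\omega_{i-m}$ bits and leaves $z$ unchanged. By (\ref{residues}), this is an integer, and it leads to the residue $R_{i-m}$. It equals $0$ or $A$ if the nominal rate is $0$ or $1$. Otherwise it lies in $[0,A]$, because $|\omega_i|\le C\sqrt L\le\eta A/2$. Regular transmissions visit the $d$ positions cyclically. Over any $n$ consecutive ones in a mode with nominal rate $\rho$, we therefore have
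\begin{align}
\Big|\sum(r-\rho)\Big|\le1,\qquad\sum(r-\rho)^2\le C(1+n/L^2).\label{jitter}
\end{align}
A \emph{switch} to another mode sends the number of bits in $\{0,\dots,A-1\}$ that leads to the residue $R_0$ of that mode, and writes the memory value of its group.

Denote $j^+=\min\{j+1,j_1\}$ and $j^-=\max\{j-1,j_0\}$. Define $b_0=2L$ and $b_k=b_{k-1}+2^{-k/2}L$, so that $b_k<4.5L$. The strategy is given in Algorithm \ref{algo}. Pairs $(t,z)$ that it does not cover never occur.

\begin{algorithm}[t]
\caption{Scheduling without the Arrival Rate}
\label{algo}
\textbf{input:} the pair $(t,z)$, with $y=t/A$

\textbf{if} $y\le L$ \textbf{then} (start-up) set $z=0$. Send nothing if $t<A$, and otherwise switch to $(j_0,-\ell)$.

\textbf{else} read the mode $(j,k)$ and the position from $(t,z)$, and apply the first rule that fits:
\begin{enumerate}
\item If $k=0$ and $|y-c_j|\ge b_0$, switch to $(j,\sgn(y-c_j))$.
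\item If $k>0$ and $y\le c_{j^+}$, switch to $(j^+,0)$.
\item If $k<0$ and $y\ge c_{j^-}$, switch to $(j^-,0)$.
\item If $0<|k|<\ell$ and $\sgn(k)(y-c_j)\ge b_{|k|}$, switch to $(j,k+\sgn k)$.
\item Make a regular transmission.
\end{enumerate}
\end{algorithm}

Mode $(j_0,-\ell)$ has rate $0$ and a single residue. So after the first arrival, the buffer fills until rule 3 applies, which takes finite expected time. From then on, we call a stay in one mode a \emph{stage}. A \emph{round} consists of a stage with $k=0$ and the following stages with $k\ne0$.

In each slot $y$ changes by at most $1$, and $b_k-b_{k-1}\ge\sqrt L\ge6$ for $k\le\ell$. By induction, a stage $(j,0)$ starts within $2$ of $c_j$, and a stage with $k\ne0$ starts within $2$ of $c_j+\sgn(k)b_{|k|-1}$. At rate $1$ the value of $y$ cannot rise, and at rate $0$ it cannot fall. Hence $y$ stays in the current window, and the mode is always read correctly. There is no underflow, and
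\begin{align}
y\le11L+CL^{5/2}/(AN).\label{peak}
\end{align}

\subsection{The Average Power of the Algorithm}
Fix $\alpha\in I$, and call $e^2$ the cost of a slot. Consider a round with index $j$, and denote $u=|L\alpha-j|$. All estimates are conditional on the history at the start of the stage or round concerned.

During a stage with nominal rate $\rho$, (\ref{jitter}) shows that $y$ stays within $1$ of a random walk with steps $a-\rho$ and drift $\mu=\alpha-\rho$. We use two standard consequences of optional stopping.
\begin{enumerate}
\item[(a)] The walk ever moves a distance $h$ against its drift with probability at most $\exp(-8|\mu|h)$. This follows from the exponential supermartingale given by Hoeffding's lemma.
\item[(b)] Its expected time to leave an interval of length $10L+2$ is at most $C\min\{L/|\mu|,L^2\}$. The first bound is Wald's identity. For the second, the squared distance from the endpoint behind the drift grows by at least $\sigma^2$ per step in expectation.
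\end{enumerate}

\emph{Cost of a round.} By (b), (\ref{nominal}) and (\ref{jitter}), a stage $(j,k)$ and its closing switch have expected cost at most
\begin{align*}
C(1+L|\mu|)\le C(u+2^{|k|}).
\end{align*}
Suppose $k\ge1$ and $2^k\ge2u$. If $\rho_{j,k}=1$, rule 4 cannot apply. Otherwise $\mu\le-2^{k-1}/L$, and rule 4 requires the walk to rise by at least $2^{-k/2}L-3\ge2^{-k/2}L/2$. By (a), this has probability at most $\exp(-2\cdot2^{k/2})$. Negative $k$ are symmetric. Summing over the stages, the expected cost of the round is at most
\begin{align}
C(1+u)^2+C\sum_{k\ge1}2^k\exp(-2\cdot2^{k/2})\le C_12^u.\label{cost}
\end{align}

\emph{Length of a round.} In the first stage, $|\mu|\le(1+u)/L$. Over $\lfloor L^2/(2+2u)\rfloor$ slots, the drift moves the walk by at most $L/2$. By Kolmogorov's inequality, its centred part stays within $L$ with probability at least $7/8$, and then the stage has not ended. So the expected length of the round is at least $cL^2/(1+u)$.

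\emph{The next estimate.} Denote $u'$ as the value of $u$ in the next round. We always have $u'\le u+1$. If $u\ge2$, the drift in the first stage has the sign of $L\alpha-j$ and magnitude at least $1/L$. By (a), $u'=u-1$ with probability at least $1-\exp(-8)$. Hence, for every $u$,
\begin{align}
\E2^{u'}\le0.6\cdot2^u+8.\label{drift}
\end{align}

Denote $\mathcal C$ and $\tau$ as the cost and length of the round. By (\ref{cost}) and (\ref{drift}),
\begin{align*}
\E\{\mathcal C+5C_1(2^{u'}-2^u)\}\le C_1(40-2^u)\le C_2\,\E\tau/L^2.
\end{align*}
The last inequality is trivial for $u\ge6$, and follows from the length estimate otherwise. We sum this over all rounds that begin by time $T$, so that the terms $2^u$ telescope. By (b), the expected remaining length of the last round is bounded independently of $T$. Therefore
\begin{align*}
\limsup_{T\to\infty}\frac1T\sum_{n=1}^T\E e[n]^2\le C_2/L^2.
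\end{align*}
By (\ref{excess}), the excess power is at most $C_3/L^2$ for all $\alpha\in I$, where $C_3$ does not depend on $A$, $N$ or $L$.

Choose $L$ as the least power of two with $C_3/L^2\le\epsilon$. Suitable $\epsilon_0$ and $C_0$ ensure that $L$ is large and $A\ge1300L$. The strategy is then $\epsilon$-efficient, and (\ref{peak}) gives $y\le C\Gamma$. This completes the proof of Theorem \ref{thm_main}.\hfill\IEEEQEDclosed

\medskip
Comparing the three theorems, and using that a buffer of $Q$ bits implies $D(\alpha)\le Q/(\alpha A)$, we obtain the following conclusions.

\begin{corollary}
Assume that $\epsilon$ is sufficiently small and $A\ge C_0\epsilon^{-1/2}$.

1) The worst-case delay of every $\epsilon$-efficient threshold-based or monotone strategy exceeds $D_1^*$ by a factor of at least $c\min\{A\epsilon^{1/4},\epsilon^{-1/2}\}=\Omega(\epsilon^{-1/4})$.

2) We have $D_N^*=O(\epsilon^{-1/2})$ if and only if $AN=\Omega(\epsilon^{-3/4})$.

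3) The smallest buffer that admits an $\epsilon$-efficient $N$-state strategy without overflow has $\Theta(A\epsilon^{-1/2}+\epsilon^{-5/4}/N)$ bits.
\end{corollary}

\section{Numerical Results}
The values in this section are evaluations of the theorems, not simulations. Take $p(r)=4r^2$, which gives the powers used in \cite{chen15} when $A=2$, and take $I=[0.3,0.5]$. Then $\Lambda(0.5)\approx0.757$. As $\epsilon\to0$ with $A^2\epsilon\to\infty$, the optimal delay at $\alpha=0.5$ is about $0.189/\epsilon$ for threshold-based strategies and $0.168/\epsilon$ for monotone ones. Unlimited memory thus saves only one ninth of the delay under monotonicity.

Table \ref{tab} shows the much larger gain from giving up monotonicity. The constants in Theorem \ref{thm_main} have not been optimized, so this comparison is asymptotic.

\begin{table}[t]
\centering
\caption{Orders of Growth as $\epsilon\to0$, with $A\ge C_0\epsilon^{-1/2}$}
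\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
\hline
Packet size $A$&$\epsilon^{-1/2}$&$\epsilon^{-5/8}$&$\epsilon^{-3/4}$\\
\hline
Threshold-based delay, at least&$\epsilon^{-1}$&$\epsilon^{-1}$&$\epsilon^{-1}$\\
Optimal $1$-state delay&$\epsilon^{-3/4}$&$\epsilon^{-5/8}$&$\epsilon^{-1/2}$\\
$N$ needed for delay $\epsilon^{-1/2}$&$\epsilon^{-1/4}$&$\epsilon^{-1/8}$&$1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
In this paper, we studied adaptive transmission of Bernoulli traffic whose rate is known only to lie in an interval, under a smooth and strongly convex power function. For small excess power and $A^2\epsilon\to\infty$, threshold-based and monotone strategies obey linear laws with the exact coefficients $1/4$ and $2/9$. For $A\ge C_0\epsilon^{-1/2}$, we determined the optimal worst-case delay of all finite-state strategies up to constant factors, jointly in the excess power, the packet size and the memory. The threshold structure that is optimal for a known rate is polynomially suboptimal here, even among strategies that see only the buffer. The results concern long-run averages, and the order-optimal algorithm relies on a fixed packet length and error-free transmission.

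\begin{thebibliography}{15}
\bibitem{berry} R. A. Berry and R. G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 5, 2002.
\bibitem{vineeth} Vineeth B. S. and U. Mukherji, ``On the tradeoff of average delay and average power for fading point-to-point links with monotone policies,'' arXiv:1309.5686, 2013.
\bibitem{qu} T. Qu and S. M. Varma, ``Efficiency-reward trade-off in queues with dynamic arrivals,'' arXiv:2602.00351, 2026.
\bibitem{neely06} M. J. Neely, ``Energy optimal control for time-varying wireless networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 7, 2006.
\bibitem{neely07} M. J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 9, 2007.
\bibitem{huang} L. Huang, X. Liu, and X. Hao, ``The power of online learning in stochastic network optimization,'' in \emph{Proc. ACM SIGMETRICS}, 2014.
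\bibitem{neely20} M. J. Neely, ``A converse result on convergence time for opportunistic wireless scheduling,'' arXiv:2001.01031, 2020.
\bibitem{gamarnik} D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, ``A lower bound on the queueing delay in resource constrained load balancing,'' \emph{Ann. Appl. Probab.}, vol. 30, no. 2, 2020.
\bibitem{leighton} F. T. Leighton and R. L. Rivest, ``Estimating a probability using finite memory,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 6, 1986.
\bibitem{berg} T. Berg, O. Ordentlich, and O. Shayevitz, ``Deterministic finite-memory bias estimation,'' in \emph{Proc. COLT}, 2021, arXiv:2206.09390.
\bibitem{chen15} X. Chen and W. Chen, ``Delay-optimal buffer-aware probabilistic scheduling with adaptive transmission,'' arXiv:1509.02655, 2015.
\bibitem{chen17} X. Chen, W. Chen, J. Lee, and N. B. Shroff, ``Delay-optimal buffer-aware scheduling with adaptive transmission,'' arXiv:1609.03260, 2016.
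\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{kruyswijk} D. Kruyswijk and H. G. Meijer, ``On small denominators and Farey sequences,'' \emph{Indag. Math.}, vol. 39, 1977.
\bibitem{knuth} D. E. Knuth, \emph{The Art of Computer Programming}, vol. 3, 2nd ed. Addison-Wesley, 1998, Sec. 6.4.
\end{thebibliography}

\end{document}
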